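\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{con}[thm]{Construction}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\Rel}{\mathbb{R}\mathsf{el}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\proto}{\nrightarrow}

\title[Thresholds for Distributivity and Quantification]
{Sharp Thresholds for Distributivity and Quantification in
Double-Categorical Database Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lambert has shown that a globally distributive cocartesian `double category of
relations' has distributive hom-lattices. We determine exactly which identities
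on the hom-lattices of a cocartesian `double category of relations' can replace
such global axioms. A variety of lattices forces local distributivity if and
only if it omits the pentagon and, for each prime field, the subspace lattice of
some finite-dimensional vector space. Given unique choice, a variety of Heyting
algebras forces global distributivity if and only if it satisfies De Morgan's
law. With or without unique choice, it forces right adjoints to substitution if
and only if it is Boolean. Sharpness is witnessed in each case by relations in a
regular category. In particular, distributivity does not globalize, even with
strong tabulators and local cartesian closure. It does localize in every
cartesian and cocartesian equipment, without Frobenius reciprocity.
\end{abstract}

\maketitle

\section{Introduction}

In the double-categorical approach to databases \cite{LP25}, a schema is a
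`double category of relations' \cite{Lam22} and queries are operations on its
proarrows. Lambert \cite{Lam26} extends the available queries to first-order
logic by imposing \emph{global} structure on the schema. Coproducts give
disjunction. A distributive law for products over coproducts makes every
hom-lattice distributive \cite[\S 13]{Lam26}. Dependent products and strong
tabulators make every hom-lattice a Heyting algebra \cite[\S 11]{Lam26}. This
paper asks how far the global hypotheses can be traded for identities that hold
in each hom-lattice separately.

Say that a variety of lattices or of Heyting algebras \textbf{forces} a property
if every cocartesian `double category of relations' whose hom-lattices all lie
in the variety has that property. Nothing is assumed about how substitution acts
on joins. We find all the varieties forcing local distributivity, all those
forcing global distributivity under unique choice, and all those forcing right
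adjoints to substitution. Unique choice means that the total single-valued
relations correspond bijectively to the arrows. It holds for relations in any
regular category.

The second answer is perhaps the least expected. There is a schema of finite
graphs with strong tabulators and Heyting hom-lattices in which substitution
does not commute with union. It is not globally distributive. De Morgan's law
$\neg p\vee\neg\neg p=\top$ rules out this behavior, and no Heyting identities
rule it out unless they imply that law. For queries, this identifies the
propositional logic that makes it safe to push filters and relational joins
through unions when no global law has been assumed.

The closest earlier result is the localization theorem of \cite[\S 13]{Lam26},
whose proof adapts \cite[Proposition 9.2.3]{Jac99} and uses Frobenius
reciprocity. Its relationship with Frobenius reciprocity and compactness is left
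there for future study. We show that it needs neither. Distributive allegories
\cite{FS90} and distributive relational doctrines \cite{DP26} take stability of
joins as an axiom, whereas here it is a conclusion. Our first threshold has a
precedent in universal algebra. Every modular non-distributive congruence
variety contains the subspace lattices over some prime field \cite{FHH81}, and
every non-modular one contains the congruence variety of Polin's variety
\cite{DF80}. Those theorems concern congruences, and they are not used below.
For subobjects the non-modular obstruction turns out to be the pentagon itself.
The five-element algebra that detects failure of De Morgan's law is due to
Jankov \cite{Jan68}. Johnstone \cite{Joh79} studies that law in toposes, where
joins are stable from the outset.

The main results are as follows. In the first three, the schemas are cocartesian
`double categories of relations'.
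\begin{enumerate}
\item A variety of lattices forces local distributivity if and only if it omits
the pentagon $N_5$ and, for each prime field $k$, omits some $\Sub(k^n)$
(Theorem~\ref{thm:lattice}).
\item A variety of Heyting algebras forces restriction to preserve finite joins
if and only if it satisfies De Morgan's law. Among schemas with unique choice,
the same holds for global distributivity (Theorem~\ref{thm:demorgan}).
\item A variety of Heyting algebras forces right adjoints to restriction if and
only if it satisfies excluded middle (Theorem~\ref{thm:boolean}).
\item In any globally distributive cartesian and cocartesian equipment,
restriction and local products preserve finite local coproducts
(Theorem~\ref{thm:localize}).
\end{enumerate}
The counterexamples for (1)--(3) all have the form $\Rel(\mathcal C)$ with
$\mathcal C$ regular. So the thresholds do not move if strong tabulators,
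Beck-Chevalley and unique choice are assumed as well.

Notation follows \cite{Lam26}: $f_!$ and $f^*$ are the companion and conjoint of
$f$, and $\odot$ is written in diagrammatic order. Arrows compose in the usual
order. Double categories are essentially small. Like the localization theorem of
\cite{Lam26}, our results do not involve the finite presentability required of a
double olog, and we do not claim it for the examples.

\part{Lattice Identities \& Local Distributivity}

This part locates the minimal ways in which local distributivity can fail. We
first set up a calculus for predicates on a coproduct and present the examples.
The classification then divides according to whether the initial object is
strict. Throughout, \emph{modular} refers to Dedekind's lattice identity. It
should not be confused with the relational modular laws of \cite[\S 10]{Lam26},
which always hold.

\section{Sums of Predicates}

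A `double category of relations' $\D$ is a locally posetal cartesian equipment
in which every object is discrete \cite[Definition 3.2]{Lam22}. Write
$P(x)=\D(x,1)$ and call its elements \textbf{predicates}. For an arrow $f$, put
$p[f]=f_!\odot p$ and $\exists_fp=f^*\odot p$, so that
$\exists_f\dashv(-)[f]$.

We use the known fact that $P$ is an elementary existential doctrine and that
$\D$ is equivalent to its double category of relations
\cite[Corollary 4.17]{Nas26}; see also \cite{CW87,BSSS21}. Thus
$\D(x,y)\cong P(x\times y)$, restriction along $(f,g)$ is substitution along
$f\times g$, and $\odot$ is relational composition. Identity proarrows are
equality predicates, $f_!$ is the graph of $f$, and regular logic is sound. In
particular, Frobenius reciprocity
$\exists_f(p\wedge r[f])=\exists_fp\wedge r$ holds.

A double category is \textbf{cocartesian} if its diagonal and terminal double
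functors have left adjoints $+$ and $0$ \cite[\S 12]{Lam26}. Then $\D_0$ and
$\D_1$ have finite coproducts, with initial objects $0$ and $\id_0$. Write $i,j$
for injections, $\nabla$ for codiagonals and $\iota$ for arrows out of $0$. We
suppress the unit and associativity isomorphisms of $+$.

Except in Section~\ref{sec:localize}, $\D$ is a cocartesian `double category of
relations'. Since $+$ is a double functor, it preserves identity proarrows,
companions and conjoints, and
\begin{equation}\label{eq:interchange}
(m+n)\odot(m'+n')=(m\odot m')+(n\odot n').
\end{equation}
A cell out of $m+n$ is a pair of cells. Hence the extension of $m+n$ along
$([f,f'],[g,g'])$ is the join of the extension of $m$ along $(f,g)$ and that of
$n$ along $(f',g')$. Likewise the extensions of $\id_0$ are least elements. So
the hom-posets are bounded lattices, and $\bot=\exists_\iota\top$ in $P(x)$. In
particular $P(0)$ is a singleton.

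We call $\D$ \textbf{locally distributive} if its hom-lattices are distributive.
As in \cite{Lam26}, it is \textbf{globally distributive} if all the canonical
arrows and cells
\[
\gamma\colon(x\times y)+(x\times z)\to x\times(y+z),\qquad
\Gamma\colon(m\times p)+(m\times q)\Rightarrow m\times(p+q)
\]
are invertible. It has \textbf{unique choice} if every total single-valued
proarrow is $f_!$ for exactly one arrow $f$. This combines the unit-purity and
Cauchy conditions of \cite{HN25}.

\begin{defi}
The \textbf{sum} of $p\in P(x)$ and $q\in P(y)$ is
$p\oplus q=(p+q)\odot\nabla_!\in P(x+y)$, where $\nabla\colon1+1\to1$.
\end{defi}

\begin{lem}\label{lem:sum}
Sums satisfy the following laws.
\begin{enumerate}
\item $\exists_{[f,g]}(p\oplus q)=\exists_fp\vee\exists_gq$. In particular
$p\oplus q=\exists_ip\vee\exists_jq$, $\exists_\nabla(p\oplus q)=p\vee q$ and
$\bot\oplus\bot=\bot$.
\item $(m+n)\odot(p\oplus q)=(m\odot p)\oplus(n\odot q)$. In particular
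$(p\oplus q)[f+g]=p[f]\oplus q[g]$.
\item $\top\oplus\top=\top$ and
$(p\oplus q)\wedge(p'\oplus q')=(p\wedge p')\oplus(q\wedge q')$.
\item $(p\oplus q)[i]=p$ and $(p\oplus q)[j]=q$.
\end{enumerate}
\end{lem}
\begin{proof}
Law (1) is the description of the extensions of $p+q$ given above, and (2)
follows from \eqref{eq:interchange}.

For (3), the predicate $\top$ is the companion of the arrow to $1$. Since $+$
preserves companions, $\top\oplus\top=\top$. For $p\in P(x)$, let
$\bar p\colon x\proto x$ be the relation $u=u'\wedge p(u)$, so that
$\bar p\odot r=p\wedge r$. Every proarrow $m\leq\id$ equals $\bar s$ for
$s=m\odot\top$. Now $\bar p+\bar q\leq\id+\id=\id$, and
$(\bar p+\bar q)\odot(\top\oplus\top)=p\oplus q$ by (2). Thus
$\bar p+\bar q=\overline{p\oplus q}$. Composing with $p'\oplus q'$ and using (2)
gives the law for meets.

For (4), we have $i=1+\iota$, so
$(p\oplus q)[i]=p\oplus q[\iota]=p\oplus\bot$ in $P(x+0)$. This is $p$ by (1).
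The case of $j$ is symmetric.
\end{proof}

We write $A=\top\oplus\bot=\exists_i\top$ and $B=\bot\oplus\top=\exists_j\top$
for the two summands of a coproduct. By the lemma, $A\vee B=\top$ and
$A\wedge B=\bot$.

\section{Linear Relations \& Pointed Graphs}

For a regular category $\mathcal C$, the double category $\Rel(\mathcal C)$ is a
`double category of relations' with strong tabulators, unique choice and
Beck-Chevalley for all pullbacks \cite{Lam22,HN25}. Its hom-posets are the
subobject posets of $\mathcal C$.

\begin{lem}\label{lem:rel}
If $\mathcal C$ is regular with finite coproducts, and
$+\colon\mathcal C\times\mathcal C\to\mathcal C$ preserves pullbacks, then
$\Rel(\mathcal C)$ is cocartesian.
\end{lem}
\begin{proof}
The functor $+$ preserves monomorphisms. Also $(X\times Y)+(X'\times Y')$ is the
pullback of $X+X'$ and $Y+Y'$ over $1+1$, so it embeds in their product. The sum
of two relations is therefore a relation. It is their coproduct in
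$\Rel(\mathcal C)_1$, and $\id_0$ is initial. Sums preserve identity relations.
They preserve composites because composites are computed by pullbacks and
images, and $+$ preserves regular epimorphisms. Cells are determined by their
boundaries, so the coherence conditions hold.
\end{proof}

\begin{exa}\label{ex:linear}
Finite-dimensional vector spaces over a field $k$ satisfy the hypotheses of the
lemma. This familiar double category of linear relations has as hom-lattices the
subspace lattices $\Sub(k^n)$. They are not distributive for $n\geq2$.
\end{exa}

\begin{con}\label{con:graphs}
A \textbf{pointed graph} consists of finite sets $V$ and $E$ and functions
$s,t\colon E\to V$ and $c\colon V\times V\to E$ such that
\[
s(c(u,v))=u,\qquad t(c(u,v))=v.
\]
It is a directed graph with a chosen edge from each vertex to each vertex. Edges
outside the image of $c$ are \textbf{proper}. A \textbf{half-graph} is defined
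in the same way, except that $t$ and its equation are omitted and $c$ is
required to be injective. Let $\mathcal G$ and $\mathcal H$ be the categories of
pointed graphs and of half-graphs, with all homomorphisms.
\end{con}

\begin{lem}\label{lem:graphs}
Both $\mathcal G$ and $\mathcal H$ satisfy the hypotheses of
Lemma~\ref{lem:rel}.
\end{lem}
\begin{proof}
Each is a class of two-sorted algebras closed under finite products and
subalgebras. So each is regular, with finite limits and images computed as in
sets. The empty algebra is initial. The coproduct of $(V,E)$ and $(V',E')$ has
vertices $V\sqcup V'$ and edges
\[
E\sqcup E'\sqcup(V\times V')\sqcup(V'\times V),
\]
where the last two summands supply the chosen edges between the two parts.
Indeed, a pair of homomorphisms extends uniquely to these edges. Each displayed
summand is a pullback-preserving functor of the pair of algebras, and disjoint
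unions of sets commute with pullbacks.
\end{proof}

Pointed graphs return in Section~\ref{sec:demorgan}. Half-graphs give a second
way for local distributivity to fail.

\begin{prop}\label{prop:pentagon}
The hom-lattices of $\Rel(\mathcal H)$ generate the same variety as $N_5$.
\end{prop}
\begin{proof}
Meets of subalgebras of $X$ are intersections. A join is the union together with
all chosen edges between its vertices. Hence membership of a fixed vertex or
proper edge is a lattice homomorphism from $\Sub(X)$ to the two-element chain. A
subalgebra contains $c(u,u)$ exactly when it contains $u$.

Let $e=c(u,v)$ with $u\neq v$. A subalgebra containing $e$ contains $u$, and one
containing $u$ and $v$ contains $e$. So $S\mapsto S\cap\{u,v,e\}$ takes values in
the pentagon
\[
\emptyset\subset\{u\}\subset\{u,e\}\subset\{u,v,e\},\qquad
\emptyset\subset\{v\}\subset\{u,v,e\}.
\]
This map preserves meets. It preserves joins because $c$ is injective, so that
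$e$ is added to a union only when $u$ and $v$ are in it. These homomorphisms
together separate subalgebras. Thus $\Sub(X)$ lies in the variety of $N_5$.

Conversely, let $u,v$ be the vertices of $1+1$. The subalgebras generated by
$u$, by $v$ and by $c(u,v)$ form a pentagon with $\bot$ and $\top$.
\end{proof}

\section{Strictness \& Modularity}

\begin{defi}
We say that $\D$ has \textbf{strict zero} if $P(z)$ is a singleton for every
object $z$ admitting an arrow $z\to0$.
\end{defi}

\begin{lem}\label{lem:strict}
If $\D$ has strict zero, then each $\D(0,x)$ is a singleton and substitution
preserves $\bot$.
\end{lem}
\begin{proof}
First, $\D(0,x)\cong P(0\times x)$. Next, for $f\colon x\to y$ the predicate
$\bot[f]$ is $\exists b\in0\,(fu=\iota b)$. It lies below $\exists_\pi\top$,
where $\pi\colon x\times0\to x$, and $\top=\bot$ in $P(x\times0)$.
\end{proof}

\begin{prop}\label{prop:strict}
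If $\D$ has strict zero and modular hom-lattices, then it is locally
distributive.
\end{prop}
\begin{proof}
Let $s\in P(x+y)$. We first claim that $(s\vee B)[i]=s[i]$. Put
$h=1+\nabla\colon x+y+y\to x+y$, and let $i'\colon x+y\to(x+y)+y$ be the first
injection. By Lemma~\ref{lem:sum}(1), $s\vee B=\exists_h(s\oplus\top)$. By
\eqref{eq:interchange},
\[
i_!\odot h^*=(\id_x+\iota_!)\odot(\id_x+\nabla^*)
=\id_x+(\iota_!\odot\nabla^*)=(i'i)_!.
\]
The last step holds because $\D(0,y+y)$ is a singleton. Hence
$(s\vee B)[i]=(s\oplus\top)[i'][i]=s[i]$ by Lemma~\ref{lem:sum}(4), as claimed.

Frobenius reciprocity gives $r\wedge A=\exists_i(r[i])$ for any $r$. Using
modularity and then the claim,
\[
s\vee B=(s\vee B)\wedge(A\vee B)=((s\vee B)\wedge A)\vee B=s[i]\oplus\top.
\]
Symmetrically $s\vee A=\top\oplus s[j]$. So $s\leq s[i]\oplus s[j]$ by
Lemma~\ref{lem:sum}(3). The reverse inequality follows from the counits of
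$\exists_i$ and $\exists_j$. Thus $s=s[i]\oplus s[j]$.

In particular $r[\nabla]=r\oplus r$ for $r\in P(x)$. Therefore
\[
r\wedge(p\vee q)=\exists_\nabla\big(r[\nabla]\wedge(p\oplus q)\big)
=\exists_\nabla\big((r\wedge p)\oplus(r\wedge q)\big)
=(r\wedge p)\vee(r\wedge q).\qedhere
\]
\end{proof}

\section{Augmentations \& Projective Geometries}

It remains to treat modular schemas without strict zero. We show that the
objects over $0$ behave like abelian groups, and that joins of predicates behave
like sums of subgroups.

\begin{con}
An \textbf{augmented object} is an object $w$ with an arrow
$\varepsilon\colon w\to0$. Put $o=\iota\varepsilon\colon w\to w$. Since
$\varepsilon\iota=1$, the predicate $\bot\in P(w)$ is $u=ou$. Every arrow over
$0$ commutes with $o$. A sum of augmented objects is augmented by
$[\varepsilon,\varepsilon]$ and has two \textbf{projections} over $0$,
\[
a=1+\varepsilon\colon w+w'\to w,\qquad b=\varepsilon+1\colon w+w'\to w'.
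\]
\end{con}

\begin{lem}\label{lem:biproduct}
For augmented objects $w$ and $w'$, the following hold.
\begin{enumerate}
\item The predicates $\exists\omega\,(a\omega=u\wedge b\omega=u')$ and
$\varepsilon u=\varepsilon u'$ on $w\times w'$ are equal.
\item $p\oplus q=p[a]\wedge q[b]$ for $p\in P(w)$ and $q\in P(w')$.
\item If the hom-lattices are modular, then $au=au'\wedge bu=bu'$ entails
$u=u'$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), two uses of \eqref{eq:interchange} give
\[
a^*\odot b_!=(\id+\varepsilon^*)\odot(\varepsilon_!+\id)
=\varepsilon_!+\varepsilon^*
=(\varepsilon_!+\id_0)\odot(\id_0+\varepsilon^*)
=\varepsilon_!\odot\varepsilon^*.
\]
For (2), since $P(0)$ is a singleton,
$p[a]=(p\oplus\top)[1+\varepsilon]=p\oplus\top$. Likewise $q[b]=\top\oplus q$.
Now apply Lemma~\ref{lem:sum}(3).

For (3), let $v=w+w'$ and consider these predicates of $(u,u')\in v\times v$:
\begin{gather*}
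K\colon\ \varepsilon u=\varepsilon u',\qquad E\colon\ u=u',\qquad
X\colon\ u'=ou,\qquad Y\colon\ u=ou',\\
R\colon\ au=au'\wedge bu=bu'.
\end{gather*}
All lie below $K$. We have $X=\exists_{\langle1,o\rangle}\top$ and
$Y=\exists_{\langle o,1\rangle}\top$. The arrow
$[\langle1,o\rangle,\langle o,1\rangle]\colon v+v\to v\times v$ is the pairing of
the two projections of $v+v$. So $X\vee Y=K$ by Lemma~\ref{lem:sum} and
part (1).

Put $T=E\vee X$. Modularity gives $T=X\vee(T\wedge Y)$. Define $I\in P(v)$ by
$I(u')=T(ou',u')$, and let $J(u,u')=I(u')$. Then $T\wedge Y\leq J$. Also
$X\leq J$, since $X$ entails $\bot(u')$ and $\bot\leq I$. Hence
$E\leq T\leq J$, which gives $I=\top$. This says that $Y\leq T$, so
$E\vee X=K$.

Since $E\leq R\leq K$, modularity now gives $R=E\vee(R\wedge X)$. Reason under
the hypothesis $R\wedge X$. Then $au=aou=oau$, and likewise $bu=obu$. So $u$
satisfies $\bot[a]\wedge\bot[b]$, which is $\bot\oplus\bot=\bot$ by (2). Hence
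$u=ou=u'$. Thus $R\wedge X\leq E$ and $R=E$.
\end{proof}

\begin{rem}
The equations $X\vee Y=K$ and $E\vee X=K$ are relative forms of the conditions
defining Bourn's unital and strongly unital categories \cite{BB04}.
\end{rem}

\begin{prop}\label{prop:geometry}
Suppose that $\D$ has modular hom-lattices and does not have strict zero. Then
there is a prime field $k$ such that, for every $n\geq1$, the lattice
$\Sub(k^n)$ is a homomorphic image of a sublattice of a hom-lattice of $\D$.
\end{prop}
\begin{proof}
Choose an augmented object $z$ with $\top\neq\bot$ in $P(z)$. Consider the
regular theory whose sorts, function symbols and relation symbols are the
objects, arrows and predicates of $\D$, and whose axioms are all the regular
sequents valid in $\D$. By soundness it does not prove $u=ou$ for $u\in z$.
Regular logic is complete for set-valued models \cite[\S D1.5]{Joh02}. So there
is a model $M$ with an element $g_0\in M(z)$ such that $g_0\neq og_0$.

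For augmented $w$, let $Fw$ be the fiber of $M(w)\to M(0)$ over
$\varepsilon g_0$. This defines a functor $F\colon\D_0/0\to\mathbf{Set}$, and
$F0$ is a singleton. By Lemma~\ref{lem:biproduct}(1) and (3), the projections
give natural bijections
\[
(Fa,Fb)\colon F(w+w')\cong Fw\times Fw'.
\]
Thus $F$ is a strong symmetric monoidal functor from coproducts to products.
Every object of $\D_0/0$ is a commutative monoid under $\nabla$ and $\iota$, and
every arrow is a homomorphism. So $F$ takes values in commutative monoids. Put
$G=Fz$. This monoid is nonzero, since its zero is $og_0$. For the $n$-fold sum
$nz$, the projections give an isomorphism $F(nz)\cong G^n$.

For $p\in P(w)$, put $\Phi p=M(p)\cap Fw$. Then $\Phi$ takes meets to
intersections and $\bot$ to $\{0\}$. By Lemma~\ref{lem:biproduct}(2),
$p\vee q=\exists_\nabla(p[a]\wedge q[b])$. This is a regular formula, so
\[
\Phi(p\vee q)=\{g+g'\mid g\in\Phi p,\ g'\in\Phi q\}.
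\]
Taking $p=q$ shows that $\Phi p$ is a submonoid. Hence $\Phi$ is a lattice
homomorphism into the lattice of submonoids of $Fw$. Let $L_n$ be the image of
$P(nz)$. It is a modular lattice of submonoids of $G^n$.

Every subset of $G^n$ defined by a regular formula in $+$ and $0$ belongs to
$L_n$. Indeed, zero is defined by $\bot$, and addition by
$\exists\omega\,(a\omega=u\wedge b\omega=u'\wedge\nabla\omega=u'')$. A quantifier
is confined to $G$ by requiring its variable to have the same augmentation as
the free variable of sort $nz$.

In particular, $L_2$ contains the diagonal $\Delta$ and the axes $G_1=G\times0$
and $G_2=0\times G$. By modularity,
\[
\Delta+G_1=G_1+((\Delta+G_1)\cap G_2).
\]
The left side contains $(g,g)$, so $(0,g)\in\Delta+G_1$. This means that
$g+g'=0$ for some $g'$. So $G$ is a nonzero abelian group.

Suppose that $G$ has an element of prime order $\ell$. Let $k=\mathbb F_\ell$
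and $N=\{g\in G\mid\ell g=0\}$. A subspace $U\leq k^n$ is the kernel of an
integer matrix $\Lambda$ read modulo $\ell$. Then
$U\otimes_kN=\{g\in N^n\mid\Lambda g=0\}$ belongs to $L_n$. Since $N\neq0$, the
map $U\mapsto U\otimes_kN$ is a lattice embedding of $\Sub(k^n)$ in $L_n$.

Otherwise $G$ is torsion-free. Let $k=\mathbb Q$ and
$N=\mathbb Q\otimes G\neq0$. For $U\leq k^n$, choose an integer matrix $\Lambda$
with kernel $U$, and put $H_U=\{g\in G^n\mid\Lambda g=0\}\in L_n$. By flatness,
$H\mapsto\mathbb Q\otimes H$ preserves sums and intersections of subgroups, and
it takes $H_U$ to $U\otimes_kN$. It therefore maps the sublattice generated by
the $H_U$ onto a copy of $\Sub(k^n)$. In both cases, taking the inverse image
under $\Phi$ completes the proof.
\end{proof}

\begin{thm}\label{thm:lattice}
For a variety $\mathcal V$ of lattices, the following are equivalent.
\begin{enumerate}
\item Every cocartesian `double category of relations' with hom-lattices in
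$\mathcal V$ is locally distributive.
\item $N_5\notin\mathcal V$, and for each prime field $k$ there is an $n$ with
$\Sub(k^n)\notin\mathcal V$.
\end{enumerate}
If (2) fails, then (1) has a counterexample of the form $\Rel(\mathcal C)$.
\end{thm}
\begin{proof}
If (2) fails, use Proposition~\ref{prop:pentagon} or Example~\ref{ex:linear}.
Suppose that (2) holds and that the hom-lattices of $\D$ lie in $\mathcal V$.
They contain no pentagon, so they are modular by Dedekind's criterion. Then $\D$
has strict zero by Proposition~\ref{prop:geometry}, and it is locally
distributive by Proposition~\ref{prop:strict}.
\end{proof}

\begin{cor}
If the hom-lattices of $\D$ all lie in the variety generated by one finite
modular lattice, then they are distributive.
\end{cor}
\begin{proof}
By J\'onsson's lemma \cite{Jon67}, the subdirectly irreducible members of such a
variety have bounded finite size. The lattices $\Sub(k^n)$ are simple and have
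no such bound.
\end{proof}

So the two minimal non-distributive lattices play different roles. The
hom-lattices of a schema can generate the variety of the pentagon, but never
that of the diamond $M_3$.

\part{Globalization \& Dependent Products}

This part compares the local and global laws. Passing from global to local needs
no hypothesis beyond the equipment structure. Passing back depends on the logic
of the hom-lattices, as does the existence of dependent products.

\section{Localization without Frobenius}\label{sec:localize}

In this section $\D$ is any equipment that is cartesian and cocartesian. It need
not be locally posetal, and its objects need not be discrete or have duals.
Global distributivity is defined as before. For $n\in\{0,2\}$, the local
coproduct of $n$ proarrows $p_l\colon x\proto y$ is the extension of their sum
$\sum p_l$ along the codiagonals $nx\to x$ and $ny\to y$ \cite[\S 12]{Lam26}. We
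use that pseudo double functors preserve restrictions and extensions
\cite[Proposition 6.4]{Shu08}.

\begin{thm}\label{thm:localize}
In a globally distributive cartesian and cocartesian equipment, all restriction
functors and all functors $m\wedge-$ preserve finite local coproducts.
\end{thm}
\begin{proof}
Binary distributivity implies nullary distributivity \cite[\S 3]{CLW93}. So
products preserve finite coproducts in each variable, in both $\D_0$ and $\D_1$.

Let $f\colon x'\to x$ and $g\colon y'\to y$. Under the natural isomorphism
$nx\cong x\times n1$, the arrow $nf$ becomes $f\times1$ and $\nabla$ becomes
$1\times{!}$. The naturality square of $\nabla$ at $f$ is thus a product of two
squares, each having two opposite identity sides. The mates of those two squares
are invertible, and the double functor $\times$ preserves mates. Hence the mates
\[
\nabla^*\odot(nf)_!\Rightarrow f_!\odot\nabla^*,\qquad
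(ng)^*\odot\nabla_!\Rightarrow\nabla_!\odot g^*
\]
are invertible. Since $+$ preserves restrictions, we obtain
\begin{align*}
\nabla^*\odot\textstyle\sum(f_!\odot p_l\odot g^*)\odot\nabla_!
&\cong\nabla^*\odot(nf)_!\odot\textstyle\sum p_l\odot(ng)^*\odot\nabla_!\\
&\cong f_!\odot\big(\nabla^*\odot\textstyle\sum p_l\odot\nabla_!\big)\odot g^*.
\end{align*}
By the definition of the mates, this is the cell induced by the sum of the
restriction cells, which is the canonical comparison. So restriction preserves
finite local coproducts.

The functor $m\times-$ preserves extension cells and finite coproducts in
$\D_1$. It therefore preserves finite local coproducts. Finally, $m\wedge-$ is
$m\times-$ followed by restriction along the diagonals.
\end{proof}

\section{Negation \& De Morgan's Law}\label{sec:demorgan}

We return to cocartesian `double categories of relations'. Let $\mathbf F$ be
the Heyting algebra obtained by adding a new top to the four-element Boolean
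algebra. It is the algebra of upsets of the \emph{fork}, the poset with one
point below two incomparable points. The following lemma is well known; its
first part goes back to \cite{Jan68}.

\begin{lem}\label{lem:jankov}
A Heyting algebra that fails $\neg p\vee\neg\neg p=\top$ contains $\mathbf F$ as
a subalgebra. One that fails $p\vee\neg p=\top$ contains the three-element
chain.
\end{lem}
\begin{proof}
Let $b=\neg p$ and $c=\neg\neg p$, with $b\vee c\neq\top$. Each is the negation
of the other, so $\bot,b,c,b\vee c,\top$ are distinct. They form a subalgebra,
since $\neg(b\vee c)=\bot$ and $(b\Rightarrow c)=((b\vee c)\Rightarrow c)=c$,
and symmetrically. If $d=p\vee\neg p\neq\top$, then $\neg d=\bot$, so
$\bot,d,\top$ are distinct and form a subalgebra.
\end{proof}

\begin{prop}\label{prop:fork}
The hom-lattices of $\Rel(\mathcal G)$ are finite Heyting algebras in the variety
generated by $\mathbf F$. Restriction in $\Rel(\mathcal G)$ does not preserve
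binary joins, and $\Rel(\mathcal G)$ is not globally distributive.
\end{prop}
\begin{proof}
A subalgebra of a pointed graph $X$ contains $c(u,v)$ exactly when it contains
$u$ and $v$. So it amounts to a set of vertices together with any set of proper
edges between them. Order the vertices and proper edges by placing each edge
below its endpoints. Then $\Sub(X)$ is the Heyting algebra of upsets of this
poset. Restriction to the principal upsets embeds it, as a Heyting algebra, in
the product of their algebras of upsets. Each factor is $\mathbf F$ or a chain
with two or three elements, and these chains are subalgebras of $\mathbf F$.

Let $Z$ have one vertex and one proper loop $e$. The object $2=1+1$ has vertices
$0,1$ and only chosen edges. Let $\pi\colon Z\times2\to2$ be the projection. The
table records which of the four proper edges of $Z\times2$ are returned by two
queries.
\[
\begin{array}{|c|c|c|}
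\hline
\textbf{Edge}&(A\vee B)[\pi]&A[\pi]\vee B[\pi]\\
\hline
(e,c(0,0))&\text{yes}&\text{yes}\\
(e,c(1,1))&\text{yes}&\text{yes}\\
(e,c(0,1))&\text{yes}&\text{no}\\
(e,c(1,0))&\text{yes}&\text{no}\\
\hline
\end{array}
\]
So substitution along $\pi$ does not preserve the join. Also $Z+Z$ has only two
proper edges, so $\gamma\colon Z+Z\to Z\times2$ is not invertible.
\end{proof}

\begin{rem}
This schema has disjunction, implication, negation and strong tabulators, and it
satisfies Beck-Chevalley and Frobenius reciprocity. Yet the possibility operator
$\pi_!\odot-$ does not preserve disjunction, so it is not part of an adjoint
modality in the sense of \cite[\S 8]{Lam26}. Every nontrivial variety of lattices
contains its hom-lattices. Hence no such variety forces global distributivity,
which is why we pass to Heyting identities.
\end{rem}

\begin{lem}\label{lem:negation}
If the hom-lattices of $\D$ are Heyting algebras, then $\D$ has strict zero and
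substitution preserves $\bot$ and $\neg$.
\end{lem}
\begin{proof}
Heyting algebras are distributive and $\Sub(k^2)$ is not. So $\D$ has strict
zero by Proposition~\ref{prop:geometry}, and $\bot[f]=\bot$ by
Lemma~\ref{lem:strict}. By Frobenius reciprocity,
\begin{align*}
r\leq(\neg p)[f]&\iff\exists_fr\wedge p\leq\bot
\iff\exists_f(r\wedge p[f])\leq\bot\\
&\iff r\wedge p[f]\leq\bot[f]\iff r\leq\neg(p[f]).\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{thm:demorgan}
For a variety $\mathcal W$ of Heyting algebras, the following are equivalent.
\begin{enumerate}
\item $\mathcal W$ satisfies $\neg p\vee\neg\neg p=\top$.
\item In every cocartesian `double category of relations' with hom-lattices in
$\mathcal W$, restriction preserves finite joins.
\item Every cocartesian `double category of relations' with unique choice and
with hom-lattices in $\mathcal W$ is globally distributive.
\end{enumerate}
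If (1) fails, then $\Rel(\mathcal G)$ is a counterexample to (2) and (3).
\end{thm}
\begin{proof}
If (1) fails, then $\mathbf F\in\mathcal W$ by Lemma~\ref{lem:jankov}, and
Proposition~\ref{prop:fork} applies. So assume (1), and let $\D$ have
hom-lattices in $\mathcal W$.

The summands $A,B\in P(x+x)$ are complements in a distributive lattice, so each
is the negation of the other. By Lemma~\ref{lem:negation}, the same is true of
$A[g]$ and $B[g]$ for any arrow $g$ into $x+x$. De Morgan's law gives
\begin{equation}\label{eq:cover}
A[g]\vee B[g]=\top.
\end{equation}
Let $f\colon w\to x$ and $p,q\in P(x)$. Let $\pi_1,\pi_2$ be the projections of
$w\times(x+x)$, and let $\theta(u,\omega)$ be the predicate $fu=\nabla\omega$.
Regular logic gives
$(\exists_\nabla s)[f]=\exists_{\pi_1}(\theta\wedge s[\pi_2])$ for every
$s\in P(x+x)$. Apply \eqref{eq:cover} with $g=\pi_2$. Since the lattices are
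distributive and $\exists_{\pi_1}$ preserves joins, we get
\[
(\exists_\nabla s)[f]=
(\exists_\nabla(s\wedge A))[f]\vee(\exists_\nabla(s\wedge B))[f].
\]
For $s=p\oplus q$, this reads $(p\vee q)[f]=p[f]\vee q[f]$ by
Lemma~\ref{lem:sum}. Together with Lemma~\ref{lem:negation}, this proves (2).

Coherent logic is therefore sound in $\D$. The injections of a coproduct have
complementary images. They are injective, because
$i_!\odot i^*=\id+(\iota_!\odot\iota^*)=\id$ by Lemma~\ref{lem:strict}. On the
two summands of its domain, $\gamma$ is $1\times i$ and $1\times j$. These are
injective with complementary images. Arguing by cases shows that $\gamma$ is
injective and surjective in the internal logic. That is, $\gamma^*$ is inverse
to $\gamma_!$. Under unique choice, $\gamma^*$ is the companion of an arrow
inverse to $\gamma$.

Finally, let $m,p,q$ be proarrows. The extension of $(m\times p)+(m\times q)$
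along $(\gamma,\gamma)$ is
\[
\big(m\times(i^*\odot p\odot i_!)\big)\vee
\big(m\times(j^*\odot q\odot j_!)\big).
\]
The operation $m\times-$ preserves joins, being a restriction followed by a
meet. So this extension is $m\times(p+q)$. Thus $\Gamma$ is an extension cell
over invertible arrows, and it is invertible. This proves (3).
\end{proof}

\begin{rem}
Unique choice was used only to invert the arrow $\gamma$, and it cannot be
dropped from (3). Take as objects the finite sets equipped with a family of
closed subsets stable under all intersections. Take as arrows the functions under
which closed sets have closed preimages, and as proarrows all relations. This is
a cocartesian `double category of relations' with Boolean hom-lattices. The
closed sets of a product are the products of closed sets, and those of a sum are
the sums of closed sets. Let $y$ be a point with both subsets closed, and let
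$x=y+y$. Then $(x\times y)+(x\times y)$ has sixteen closed sets, while
$x\times(y+y)$ has ten.
\end{rem}

\section{Excluded Middle \& Dependent Products}

The last threshold concerns the converse of \cite[\S 11]{Lam26}: when does local
cartesian closure give back dependent products? By Lemma~\ref{lem:jankov}, one
example with hom-lattices in the variety of the three-element chain will handle
every non-Boolean variety.

\begin{con}
An object $X$ of $\mathcal S$ is a sequence of pairs of countable sets
$X'_n\subseteq X_n$, for $n\in\mathbb N$, such that
\begin{enumerate}
\item $X_n$ equals a fixed set $X_\infty$ for all large $n$;
\item each element of $X_\infty$ lies in $X'_n$ for all large $n$.
\end{enumerate}
A morphism $X\to Y$ is an eventually constant sequence of functions
$f_n\colon X_n\to Y_n$ with $f_n(X'_n)\subseteq Y'_n$. One may think of a table
whose rows eventually stop changing, and each of whose final rows is eventually
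confirmed. There need be no time at which all rows are confirmed.
\end{con}

\begin{prop}\label{prop:sequences}
The category $\mathcal S$ satisfies the hypotheses of Lemma~\ref{lem:rel}. Its
subobject lattices are Heyting algebras in the variety generated by the
three-element chain. Some substitution functor of $\Rel(\mathcal S)$ has no right
adjoint.
\end{prop}
\begin{proof}
Finite limits and finite coproducts are computed termwise on both sets of each
pair, since these constructions preserve (1) and (2). So $+$ preserves
pullbacks. A morphism $f$ factors through the object
$(f_nX'_n\subseteq f_nX_n)_n$. The second factor is monic, and the first is
termwise surjective on both sets. Such surjections are coequalizers of their
kernel pairs and are stable under pullback. Thus $\mathcal S$ is regular. The
subobjects of $X$ are the objects $S$ with $S_n\subseteq X_n$ and
$S'_n\subseteq X'_n$.

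If (1) and (2) are ignored, these sequences form a product of chains. There is a
three-element factor for each $n$ and each element of $X'_n$, and a two-element
factor for each $n$ and each element of $X_n\setminus X'_n$. The subobjects form
a bounded sublattice of this product. The implication $I=(S\Rightarrow T)$ in
the product is
\[
I_n=(X_n\setminus S_n)\cup T_n,\qquad
I'_n=I_n\cap\big((X'_n\setminus S'_n)\cup T'_n\big).
\]
If $S$ and $T$ are subobjects, then $I$ satisfies (1). It also satisfies (2). An
element of $X_\infty\setminus S_\infty$ eventually lies in $X'_n\setminus S'_n$,
and an element of $T_\infty$ eventually lies in $T'_n$. So $\Sub(X)$ is a
Heyting subalgebra of the product.

Now take $X'_n=X_n=\mathbb N$. Let $S$ be the subobject with $S_n=\mathbb N$ and
$S'_n=\mathbb N\setminus\{n\}$. A subobject $T$ of $1$ pulls back along $X\to1$
into $S$ exactly when every $T'_n$ is empty. By (1) and (2), such a $T$ has $T_n$
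empty for all large $n$. These subobjects are therefore ordered like the finite
subsets of $\mathbb N$. There is no largest one, so substitution along $X\to1$
has no right adjoint.
\end{proof}

\begin{thm}\label{thm:boolean}
For a variety $\mathcal W$ of Heyting algebras, the following are equivalent.
\begin{enumerate}
\item $\mathcal W$ satisfies $p\vee\neg p=\top$.
\item In every cocartesian `double category of relations' with hom-lattices in
$\mathcal W$, each restriction functor has a right adjoint.
\end{enumerate}
If (1) fails, then $\Rel(\mathcal S)$ is a globally distributive counterexample
to (2).
\end{thm}
\begin{proof}
Assume (1). By Lemma~\ref{lem:negation},
\[
r[f]\leq p\iff\neg p\leq(\neg r)[f]\iff\exists_f\neg p\leq\neg r
\iff r\leq\neg\exists_f\neg p.
\]
So the classical formula $\neg\exists_f\neg$ gives the right adjoint. If (1)
fails, apply Lemma~\ref{lem:jankov} and Proposition~\ref{prop:sequences}. The
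three-element chain satisfies De Morgan's law, so $\Rel(\mathcal S)$ is globally
distributive by Theorem~\ref{thm:demorgan}.
\end{proof}

\begin{cor}
Let $\mathcal C$ be regular. If $\Rel(\mathcal C)$ is cocartesian with Boolean
hom-lattices, then it satisfies all the axioms of an FOML double olog
\cite[\S 14]{Lam26}, except possibly finite presentability.
\end{cor}
\begin{proof}
It has strong tabulators. Theorems~\ref{thm:demorgan} and~\ref{thm:boolean} give
global distributivity and the right adjoints. These inherit Beck-Chevalley from
the left adjoints.
\end{proof}

\section{Conclusion \& Prospectus}

Four kinds of example mark the limits of what local identities can do. Linear
relations and half-graphs obstruct local distributivity. Pointed graphs obstruct
its globalization. Eventually confirmed tables obstruct dependent products. By
the three threshold theorems, a variety that excludes the relevant examples
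forces the corresponding property, with unique choice assumed in the second
case.

Two questions remain. Theorem~\ref{thm:lattice} describes the bottom of the
collection of non-distributive varieties generated by hom-lattices, and we do
not know the rest of it. In particular, one may ask whether modular hom-lattices
must be Arguesian, as happens for congruence varieties \cite{FJ76}. The second
question concerns the move beyond locally posetal schemas proposed in
\cite[\S 15]{Lam26}. Theorem~\ref{thm:localize} already holds in that setting.
Its converse would call for a counterpart of De Morgan's law for hom-categories
that are not posets.

\end{document}
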